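\documentclass[a4paper,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\EE}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\allowdisplaybreaks

\begin{document}

\title[A critical observation time for a parabolic SPDE with a small noise]
{A critical observation time for estimating the principal eigenvalue of a linear parabolic SPDE in two space dimensions with a small noise and an unknown operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
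\keywords{Adaptive estimation, harmonic measure, minimax rate, principal eigenvalue, semiparametric efficiency, small noise, stochastic partial differential equations}

\begin{abstract}
One trajectory of a linear parabolic stochastic partial differential equation is observed on $[0,T]$, and the noise level $\epsilon$ tends to zero. The operator is unknown and may be nonlocal. Its eigenvalues are real and obey the two-dimensional Weyl law $\lambda_k\sim\omega k$, and the principal one is simple and excited by the initial value. Put $\gamma=\frac2\pi\arctan\sinh(\omega T/2)$. Over self-adjoint operators, the minimax rate is $\epsilon^{\gamma+o(1)}$ for the principal eigenfunction and $\epsilon^{\min(1,2\gamma)+o(1)}$ for the principal eigenvalue. There is thus a critical time $T_c=2\omega^{-1}\log(1+\sqrt2)$. For $T>T_c$, slightly more than $\log(1/\epsilon)$ spatially resolved snapshots give an asymptotically normal estimator of the eigenvalue with error of order $\epsilon$. We find the semiparametric variance bound, which is approached arbitrarily closely if the noise covariance is known. For $T<T_c$, vanishingly small smooth nonlocal perturbations rule out the rate $\epsilon$, already near the constant coefficient model on the square. If the eigenfunctions are only known to form a Riesz basis, the minimax rate for the eigenvalue is $\epsilon^{\gamma+o(1)}$ for every $T$.
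\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

The subject of this paper is the linear parabolic stochastic partial differential equation (SPDE)
\begin{equation}\label{spde}
\dd X_t=-AX_t\,\dd t+\epsilon\,\dd W_t^Q,\quad t\in[0,T],\qquad X_0=\xi,
\end{equation}
in a Hilbert space $H$ of functions on a bounded domain $D\subset\mathbb R^2$. The horizon $T$ is fixed, $\epsilon$ is known and tends to zero, and $W^Q$ is a $Q$-Wiener process. The operator $A$, the initial value $\xi$ and the covariance $Q$ are unknown, and none of them is given a parametric form. The example to keep in mind is
\begin{equation}\label{example}
Af=-\rho^{-1}\nabla\cdot(\rho\,a\nabla f)+cf+Kf
\end{equation}
with the Dirichlet boundary condition. Here $a$ is a uniformly elliptic symmetric matrix, the functions $a$, $c$, $\rho>0$ and $1/\rho$ are bounded and measurable, and $K$ is a bounded symmetric operator on $L^2(D,\rho)$. The aim is to estimate the smallest eigenvalue $\lambda_1$ of $A$ and its eigenfunction $e_1$ from one trajectory.

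The sign of $\lambda_1$ decides whether the system is stable, and $e_1$ is its most persistent pattern. Extracting such modes from data without specifying the operator is the purpose of linear inverse modelling of sea surface temperature (Penland and Sardeshmukh \cite{PS}) and of dynamic mode decomposition (Schmid \cite{Schmid}).

The statistical theory of SPDEs mostly takes the form of the operator as given. We mention Huebner and Rozovskii \cite{HR} for spectral observations, Ibragimov and Khasminskii \cite{IK} for small noise, Altmeyer and Rei\ss\ \cite{AR} for local measurements, and Bibinger and Trabs \cite{BT} and Hildebrandt and Trabs \cite{HT} for discrete observations. Following the one-dimensional work of Kaino and Uchida \cite{KU}, Tonaki, Kaino and Uchida \cite{TKU} treated \eqref{spde} on the unit square with $T=1$ and
\begin{equation}\label{Atheta}
-A_\theta=\theta_2(\partial_y^2+\partial_z^2)+\theta_1\partial_y+\eta_1\partial_z+\theta_0 .
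\end{equation}
This is \eqref{example} with $a=\theta_2I$, $\rho=\ee^{(\theta_1y+\eta_1z)/\theta_2}$, $c=-\theta_0$ and $K=0$. They estimate $e_1$ first. They then fit an Ornstein--Uhlenbeck process to the approximate coordinate $\la X_t,e_1\ra$, which gives $\lambda_1$, and hence $\theta_0$, with an error of order $\epsilon$. The method uses a formula for $e_1$ with only two unknown parameters, and a noise that is diagonal in the eigenbasis of $A_\theta$. Its refinements \cite{TKU2,TKU3} keep both features.

We ask whether the rate $\epsilon$ survives when no formula for the eigenfunctions is available. In two dimensions the answer depends on the length of the record. Weyl's law gives $\lambda_k\sim\omega k$ for some $\omega>0$. Define
\begin{equation}\label{gamma}
\gamma=\gamma(T)=\frac2\pi\arctan\sinh\frac{\omega T}2\in(0,1),
\qquad T_c=\frac{2\log(1+\sqrt2)}{\omega},
\end{equation}
so that $\gamma(T_c)=1/2$. Suppose that $\lambda_1$ is simple, that $\xi$ has a nonzero component along $e_1$, and that the solution takes values in $H$. Over the classes of models defined in Section \ref{sec2}, we prove that the minimax rates are as follows, up to factors $\epsilon^{o(1)}$.
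\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
 & $e_1$ & $\lambda_1$\\ \hline
$A$ self-adjoint & $\epsilon^{\gamma}$ & $\epsilon^{\min(1,2\gamma)}$\\
real eigenvalues, Riesz basis of eigenfunctions & $\epsilon^{\gamma}$ & $\epsilon^{\gamma}$\\ \hline
\end{tabular}
\end{center}
The estimators do not use $\omega$, $\xi$ or $Q$, and they need only slightly more than $\log(1/\epsilon)$ spatially resolved snapshots. For self-adjoint $A$ and $T>T_c$, the estimator of $\lambda_1$ is asymptotically normal at the exact rate $\epsilon$, and we identify the optimal variance. The lower bounds hold even if the whole path is observed and $\xi$ and $Q$ are known. They use small nonlocal perturbations, so they do not apply when $A$ is known to be a differential operator. For \eqref{Atheta} we get $T_c=\log(1+\sqrt2)/(2\pi\theta_2)$. The threshold is particular to the plane: in the sense of Corollary \ref{cor}, $T_c=0$ in one dimension and $T_c=\infty$ in three or more.

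The closest earlier work that we know on this question is that of Zhao and Zhong \cite{ZZ}. They showed that whether the snapshots of one solution can be superposed to give the other solutions depends on the growth of the eigenvalues, as in M\"untz's theorem. The plane is the borderline case, where $\sum1/\lambda_k$ diverges logarithmically. Choulli \cite{Choulli} used M\"untz's theorem to study recovery of the initial value when the operator is known. Dynamic mode decomposition in function spaces is developed by Klus and Ioannou \cite{KI}, and spectral rates under stationary sampling are due to Kostic et al.\ \cite{KLNP}. We are not aware of an earlier sharp exponent, critical time or efficiency bound for the present problem.

Several of our tools are borrowed. The first step of the estimator controls a residual, as in Colbrook and Townsend \cite{CT}. The second step is a penalized form of the symmetric least squares problem of Higham \cite{Higham}. Baddoo et al.\ \cite{Baddoo} used that problem for dynamic mode decomposition and observed that symmetry reduces the sensitivity to noise. The number $\gamma$ is the harmonic measure of a radial slit, familiar from the Beurling--Milloux problem \cite{GM}. Comparing exponential sums with different exponents is a classical device \cite{BE}, and potential theory was applied to Krylov eigenvalue methods by Kuijlaars \cite{Kuijlaars}.

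Section \ref{sec2} lists the assumptions. Section \ref{sec3} defines the estimators and states the results, which are proved in Section \ref{sec4}. The Appendix contains the deterministic estimates for exponential sums from which $\gamma$ arises.

\section{Preliminaries}\label{sec2}

Let $H$ be a real separable Hilbert space, let $W$ be a cylindrical Wiener process on $H$, and put $W^Q=Q^{1/2}W$. The Hilbert--Schmidt norm is denoted by $\|\cdot\|_{\HS}$, and $\mathcal S$ is the Hilbert space of symmetric Hilbert--Schmidt operators. We write $(f\otimes h)x=\la h,x\ra f$. Eigenfunctions are compared by $d(f,h)=\min(\|f-h\|,\|f+h\|)$.

Fix $\omega>0$, $R\ge1$ and a nondecreasing sequence $a_k=o(k)$. Our conditions on the model $(A,\xi,Q)$ are the following.
\begin{enumerate}
\item[\textbf{[A1]}] $Ae_k=\lambda_ke_k$ for $k\ge1$, where the unit vectors $e_k$ form a Riesz basis of $H$ with
\[
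R^{-1}\sum_kc_k^2\le\Bigl\|\sum_kc_ke_k\Bigr\|^2\le R\sum_kc_k^2 .
\]
The $\lambda_k$ are real and nondecreasing, $\lambda_2-\lambda_1\ge1/R$, and $|\lambda_k-\omega k|\le a_k$.
\item[\textbf{[A2]}] $\xi=\sum_k\xi_ke_k$ is deterministic, $\|\xi\|\le R$ and $|\xi_1|\ge1/R$. The operator $Q\ge0$ is injective, $\|Q\|\le R$, and $\int_0^T\|\ee^{-tA}Q^{1/2}\|_{\HS}^2\,\dd t\le R$.
\item[\textbf{[A3]}] $A$ is self-adjoint and the $e_k$ are orthonormal.
\end{enumerate}
No sign is imposed on $\lambda_1$, and $Q$ need not commute with $A$. Under [A1] and [A2], the mild solution of \eqref{spde} is
\[
X_t=u(t)+\epsilon Z_t,\qquad u(t)=\ee^{-tA}\xi,\qquad
Z_t=\int_0^t\ee^{-(t-s)A}Q^{1/2}\,\dd W_s,
\]
and $\EE\|Z_t\|^2\le R$. The next condition is imposed only on the model around which the lower bounds are proved.
\begin{enumerate}
\item[\textbf{[A4]}] For some $\sigma\in(0,1)$ and $\ell\ge0$, we have $a_k=O(k^\sigma)$, $e_k\in Q^{1/2}H$ and $\|Q^{-1/2}e_k\|=O(k^\ell)$.
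\end{enumerate}

\begin{rmk}\label{rmk-ex}
For \eqref{example}, Weyl's law for measurable coefficients (Birman and Solomyak \cite{BS}) gives $\lambda_k/k\to\omega=4\pi/\int_D(\det a)^{-1/2}$. If $\lambda_1$ is simple, then [A1] holds in $L^2(D)$, and both [A1] and [A3] hold in $L^2(D,\rho)$, for suitable $R$ and $(a_k)$. In this example, using [A3] amounts to knowing $\rho$. The model \eqref{Atheta} with either noise of \cite{TKU} and $\xi_1\ne0$ satisfies [A1]--[A4] in $L^2(D,\rho)$, with $\omega=4\pi\theta_2$ and $\sigma=1/2$.
\end{rmk}

Let $n=n_\epsilon$, $\Delta=T/n$ and $t_i=i\Delta$. The data are random elements $Y_0,\dots,Y_n$ of $H$ which approximate $X_{t_0},\dots,X_{t_n}$. As $\epsilon\to0$, we assume:
\begin{enumerate}
\item[\textbf{[B1]}] $n/\log(1/\epsilon)\to\infty$ and $\log n/\log(1/\epsilon)\to0$.
\item[\textbf{[B2]}] $\Delta\sum_{i=0}^n\|Y_i-X_{t_i}\|^2=o_p(\epsilon^2/n^2)$.
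\end{enumerate}
For instance, $n=\lceil\log^2(1/\epsilon)\rceil$ is allowed, and denser records can be thinned in time. Condition [B2] covers spatial discretization. If $X_t$ is H\"older continuous of order $\varsigma$ in space, in mean square and uniformly in $t$, then piecewise constant interpolation from a grid of mesh $1/M$ satisfies [B2] when $M^{-\varsigma}=o(\epsilon/n)$. It also covers an estimated weight. If $\|\hat\rho-\rho\|_\infty=o_p(\epsilon/n)$, then $Y_i=\hat\rho^{1/2}X_{t_i}$ satisfies [B2] for the equation solved by $\rho^{1/2}X$, whose operator is self-adjoint in $L^2(D)$.

\section{Main results}\label{sec3}

\subsection{Adaptive estimators and their rates}

Put $S=\ee^{-\Delta A}$ and $s_k=\ee^{-\Delta\lambda_k}$. Both estimation steps use the exact autoregression with coefficient $S$ satisfied by $(X_{t_i})$, and the regularization level
\[
\tau=n^2\epsilon .
\]
The first step searches for a combination of snapshots that is nearly an eigenfunction of $S$. For $w\in\mathbb R^n$, let
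\[
Y[w]=\Delta\sum_{i=1}^nw_iY_{i-1},\qquad Y^+[w]=\Delta\sum_{i=1}^nw_iY_i,\qquad |w|^2=\Delta\sum_{i=1}^nw_i^2,
\]
\[
U(s,w)=\|Y^+[w]-sY[w]\|+\tau|w| .
\]
Let $(\check s,\check w)$ be a measurable minimizer of the contrast function $nU(s,w)-s$ subject to $s\in[1/2,2]$ and $\|Y[w]\|=1$. If no $w$ is feasible, take $(\check s,\check w)=(1,0)$. Set
\[
\check e=Y[\check w],\qquad\check\lambda=-\Delta^{-1}\log\check s .
\]

The second step uses symmetry. Fix a bounded positive operator $\Gamma$ with a bounded inverse. The choice $\Gamma=I$ is always possible. Let
\[
\hat B=\underset{B\in\mathcal S}{\mathrm{argmin}}
\Bigl\{\Delta\sum_{i=1}^n\|\Gamma^{-1}Y_i-B\Gamma Y_{i-1}\|^2+\tau^2\|B\|_{\HS}^2\Bigr\},
\]
\[
\hat s=\la\hat B\Gamma\check e,\Gamma\check e\ra,\qquad
\hat\lambda=-\Delta^{-1}\log(\hat s\vee\tfrac12).
\]
The operator $\hat B$ solves a linear equation on the span of the vectors $\Gamma^{\pm1}Y_i$, so both steps are finite-dimensional.

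\begin{thm}\label{th1}
Assume [A1], [A2], [B1] and [B2]. The model may depend on $\epsilon$, with $\omega$, $R$ and $(a_k)$ fixed.
\begin{enumerate}
\item[(a)] For every $\kappa<\gamma$,
\[
d(\check e,e_1)+|\check\lambda-\lambda_1|=o_p(\epsilon^\kappa).
\]
\item[(b)] If [A3] also holds, then for every $\kappa<\min(1,2\gamma)$,
\[
|\hat\lambda-\lambda_1|=o_p(\epsilon^\kappa).
\]
\end{enumerate}
\end{thm}

Since the model may vary with $\epsilon$, these bounds are uniform over the class.

\subsection{Lower bounds}

\begin{thm}\label{th2}
Let $(A,\xi,Q)$ be a fixed model satisfying [A1]--[A4]. Consider one of the following cases.
\begin{enumerate}
\item[(i)] The target is $e_1$, the error is measured by $d$, and $\kappa>\gamma$.
\item[(ii)] The target is $\lambda_1$, and $\kappa>\min(1,2\gamma)$.
\item[(iii)] The target is $\lambda_1$, and $\kappa>\gamma$.
\end{enumerate}
Then there are finite rank operators $K_\epsilon^0$ and $K_\epsilon^1$, symmetric in cases (i) and (ii), with the following properties. For small $\epsilon$, the models $(A+K_\epsilon^j,\xi,Q)$ satisfy [A1] and [A2] with constants $\omega$, $2R$ and $(a_k+1)$, and
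\begin{equation}\label{smooth}
\|(I+|A|)^qK_\epsilon^j(I+|A|)^q\|_{\HS}\to0\quad\text{for every }q\ge0 .
\end{equation}
If $P_\epsilon^j$ denotes the law of $(X_t)_{t\in[0,T]}$ in model $j$, then every estimator based on this path satisfies
\begin{equation}\label{lower}
\liminf_{\epsilon\to0}\max_{j=0,1}P_\epsilon^j(\text{the error exceeds }\epsilon^\kappa)\ge\frac12 .
\end{equation}
\end{thm}

Theorems \ref{th1} and \ref{th2} give the table in Section \ref{sec1} whenever $R$ and $(a_k)$ are large enough for the class to contain such perturbed models.

\begin{rmk}
For \eqref{Atheta}, the $K_\epsilon^j$ are integral operators whose kernels tend to zero together with all their derivatives. When $T=1$, the critical diffusivity is $\theta_2=\log(1+\sqrt2)/(2\pi)\approx0.140$. The two diffusivities illustrated in Appendix II of \cite{TKU} lie on opposite sides of it. Near $\theta_2=0.3$, the rate $\epsilon$ is attainable without any formula for the self-adjoint operator. Near $\theta_2=0.1$, the best locally uniform exponent is $2\gamma\approx0.75$. Faster convergence at individual models is not excluded. Note also that $Q$ is held fixed in Theorem \ref{th2}. The theorem does not cover a prescribed relation such as $Q=A^{-\alpha}$, under which the noise carries further information on $A$.
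\end{rmk}

\subsection{Asymptotic normality and efficiency above the critical time}

For a fixed self-adjoint model, define
\[
G_Q=\int_0^TQ^{1/2}u(t)\otimes Q^{1/2}u(t)\,\dd t,\qquad
V_*=2\int_0^\infty\la\ee^{-sG_Q}Q^{1/2}e_1,Q^{1/2}e_1\ra^2\,\dd s .
\]
We call an estimator $\bar\lambda$ \emph{regular} if, for every bounded symmetric $K$, the law of $\epsilon^{-1}\{\bar\lambda-\lambda_1(A+\epsilon K)\}$ under the operator $A+\epsilon K$ converges to a limit that does not depend on $K$.

\begin{thm}\label{th3}
Let $(A,\xi,Q)$ be a fixed model satisfying [A1]--[A3], and let $T>T_c$. Then $0<V_*<\infty$, and the following hold.
\begin{enumerate}
\item[(a)] For each $\Gamma$ there is $V(\Gamma)<\infty$ with this property. Let the data be generated by $(A+K_\epsilon,\xi,Q)$, where $K_\epsilon$ is symmetric and $\|K_\epsilon\|\to0$; in particular, $K_\epsilon=0$ is allowed. Under [B1] and [B2],
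\[
\epsilon^{-1}\{\hat\lambda-\lambda_1(A+K_\epsilon)\}\dto N(0,V(\Gamma)).
\]
\item[(b)] The limit law of any regular estimator based on $(X_t)_{t\in[0,T]}$ has second moment at least $V_*$.
\item[(c)] $V((Q+\delta I)^{1/2})\to V_*$ as $\delta\downarrow0$.
\end{enumerate}
\end{thm}

\begin{rmk}
If $\xi=\xi_1e_1$, then $V_*=\la Qe_1,e_1\ra/(\xi_1^2\int_0^T\ee^{-2\lambda_1t}\dd t)$. For $T=1$ this is the variance $G_2^{-1}$ of \cite[Theorem 3.6]{TKU}, so in this case nothing is lost by not knowing $e_1$. The conditions for asymptotic normality in \cite{TKU} require many more than $\epsilon^{-2}$ observation times, from which $\rho$ is estimated as well. When $\rho$ is known and $T>T_c$, Theorem \ref{th3} needs only $n\gg\log(1/\epsilon)$ times. It applies to \eqref{example} with merely measurable coefficients.
\end{rmk}

\begin{rmk}
The threshold can be read from $V_*$. Let $g_j$ be the eigenvalues of $G_Q$, and let $x_j$ be the coordinates of $Q^{1/2}e_1$ in a corresponding eigenbasis. Then $V_*=2\sum_{j,k}x_j^2x_k^2/(g_j+g_k)$. The denominator reflects the fact that an entry of a symmetric operator can be measured through the better excited of its two indices. We show that $\sum_{g_j\le r^2}x_j^2\le r^{2\gamma-o(1)}$ as $r\to0$, which makes the double sum finite when $4\gamma>2$. At $T=T_c$ our results determine the exponent only.
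\end{rmk}

Elliptic operators of second order in $d$ dimensions have $\lambda_k\asymp k^{2/d}$. The next statement shows that the case $d=2$ is exceptional.

\begin{cor}\label{cor}
Let a fixed model satisfy [A1]--[A3], apart from the bound on $|\lambda_k-\omega k|$, and let $T>0$ be arbitrary.
\begin{enumerate}
\item[(a)] If $\lambda_k/k\to\infty$, the conclusions of Theorems \ref{th1} and \ref{th3} hold with $\gamma=1$ and $T_c=0$.
\item[(b)] Suppose that $\lambda_k=c_0k^{2/d}+O(k^{2\sigma/d})$ with $c_0>0$, $d\ge3$ and $\sigma\in(0,1)$, and that $Q$ is as in [A4]. Then for every $\kappa>0$, and for either target, there are symmetric finite rank perturbations satisfying \eqref{smooth} and \eqref{lower}.
\end{enumerate}
\end{cor}

\section{Proofs}\label{sec4}

These conventions are in force below and in the Appendix.
\begin{enumerate}
\item[1.] The symbol $\lesssim$ hides a constant that does not depend on $\epsilon$, $n$, or the model within its class.
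\item[2.] $\HH=L^2(0,T;H)$. Its norm and inner product are also written $\|\cdot\|$ and $\la\cdot,\cdot\ra$.
\item[3.] For $t\in[t_{i-1},t_i)$, put $Y(t)=Y_{i-1}$, $Y^+(t)=Y_i$ and $u_n(t)=u(t_{i-1})$. Let $\zeta=Y^+-SY\in\HH$.
\end{enumerate}
Since $u(t_i)=Su(t_{i-1})$ and $\EE\|Z_t\|^2\le R$, condition [B2] gives
\begin{equation}\label{noise}
\|Y-u_n\|+\|\zeta\|=O_p(\epsilon).
\end{equation}
Hence the event $\Omega_\epsilon=\{\|Y-u_n\|+\|\zeta\|\le\tau\}$ has probability tending to one. By [B1], $n=\epsilon^{-o(1)}$ and $\tau=\epsilon^{1-o(1)}$.

\subsection{A lemma on symmetric least squares}

Fix $\beta\in(0,1)$ with $\beta\ne1/2$. For $y\in\HH$, $x\in H$ and $r_0\in[0,1]$, we say that $(y,x)$ is \emph{visible at level $r_0$}, with constant $C$, if $\|x\|\le C$ and
\begin{equation}\label{visible}
\|h\|\le1,\quad\|\la h,y(\cdot)\ra\|_{L^2(0,T)}\le r
\quad\Longrightarrow\quad|\la h,x\ra|\le Cr^\beta
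\end{equation}
for all $r\ge r_0$. Two operations preserve this property and change only the constant.
\begin{enumerate}
\item[(V1)] One may replace $(y,x)$ by $(y',x')$ if $\|y'-y\|\lesssim r_0$ and $\|x'-x\|\lesssim r_0^\beta$. This is the triangle inequality.
\item[(V2)] One may replace $(y,x)$ by $(\Lambda y,\Lambda x)$ for a bounded symmetric $\Lambda$. To see this, apply \eqref{visible} to $\Lambda h/(1\vee\|\Lambda\|)$. The new constant depends only on $C$ and a bound for $\|\Lambda\|$.
\end{enumerate}
Let $\beta<\gamma$. By Proposition \ref{propA} and [B1], for small $\epsilon$,
\begin{equation}\label{key}
(u_n,e_1)\text{ is visible at level }\tau,\text{ and on }\Omega_\epsilon\text{ so is }(Y,e_1).
\end{equation}

Put $G=\int_0^Ty(t)\otimes y(t)\,\dd t$, and define $\mathcal L:\mathcal S\to\HH$ by $\mathcal LM=My(\cdot)$. Then $\mathcal L^*\mathcal LM=(GM+MG)/2$. For $r>0$, set
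\[
M_r(y,x)=(\mathcal L^*\mathcal L+r^2)^{-1}(x\otimes x),\qquad\psi_r(y,x)=M_r(y,x)\,y\in\HH .
\]

\begin{lem}\label{lem1}
Let $(y,x)$ be visible at level $r_0$, and let $r',r\in(0,1]$ satisfy $r_0\le r'\le r$.
\begin{enumerate}
\item[(1)] $r^2\la(G+r^2)^{-1}x,x\ra\lesssim r^{2\beta}$.
\item[(2)] $r^2\|M_r\|_{\HS}\lesssim r^{2\beta}$ and $\|\psi_r\|\lesssim1+r^{2\beta-1}$.
\end{enumerate}
If $\beta>1/2$, the following also hold.
\begin{enumerate}
\item[(3)] $\|\psi_r-\psi_{r'}\|\lesssim r^{2\beta-1}$. In particular, $\psi_0=\lim_{r\downarrow0}\psi_r$ exists when $r_0=0$.
\item[(4)] If $\|y'-y\|\lesssim r$ and $\|x'-x\|\lesssim r^\beta$, then
\[
\|\psi_r(y',x')-\psi_r(y,x)\|\lesssim r^{2\beta-1}+\|y'-y\|/r .
\]
\item[(5)] Let $(y_l,x_l)$ be visible at levels $r_l\to0$ with a common constant, and let $(y_l,x_l)\to(\bar y,\bar x)$. Then $(\bar y,\bar x)$ is visible at level $0$, and $\psi_{r_l}(y_l,x_l)\to\psi_0(\bar y,\bar x)$.
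\end{enumerate}
\end{lem}

\begin{proof}
Choose an orthonormal eigenbasis of $G$. Let $g_j\ge0$ be the eigenvalues and $x_j$ the coordinates of $x$. In \eqref{visible}, take for $h$ the normalized projection of $x$ on the eigenvectors with $g_j\le v^2$. This gives
\begin{equation}\label{mass}
\sum_{g_j\le v^2}x_j^2\lesssim v^{2\beta}\wedge1,\qquad v\ge r_0 .
\end{equation}

(1) Split the sum $\sum_jx_j^2r^2/(g_j+r^2)$ at the points $g_j=(2^lr)^2$. By \eqref{mass} it is $\lesssim\sum_{l\ge0}4^{-l}(2^lr)^{2\beta}\lesssim r^{2\beta}$.

(2) Put $g_{jk}=(g_j+g_k)/2$, and let $\mu$ be the measure that gives mass $x_j^2x_k^2$ to the point $g_{jk}$ for each pair $(j,k)$. The entries of $M_r$ are $x_jx_k/(g_{jk}+r^2)$, so
\begin{equation}\label{spectral}
\|M_r\|_{\HS}^2=\int\frac{\mu(\dd g)}{(g+r^2)^2},\qquad
\|\psi_r\|^2=\int\frac{g\,\mu(\dd g)}{(g+r^2)^2},\qquad
\la M_rx,x\ra=\int\frac{\mu(\dd g)}{g+r^2}.
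\end{equation}
If $g_{jk}\le v^2$, then both $g_j$ and $g_k$ are at most $2v^2$. Thus $\mu([0,v^2])\lesssim v^{4\beta}\wedge1$ for $v\ge r_0$. The same splitting yields
\[
\|M_r\|_{\HS}^2\lesssim\sum_{l\ge0}(2^lr)^{4\beta-4}\lesssim r^{4\beta-4},\qquad
\|\psi_r\|^2\lesssim\sum_{l\ge0}\frac{(2^lr)^{4\beta}\wedge1}{(2^lr)^2}\lesssim1+r^{4\beta-2}.
\]

(3) Since $0<4\beta-2<4$,
\begin{align*}
\|\psi_r-\psi_{r'}\|^2
&=\int g\Bigl(\frac1{g+r'^2}-\frac1{g+r^2}\Bigr)^2\mu(\dd g)
\le\int\frac{r^4\,\mu(\dd g)}{(g+r'^2)(g+r^2)^2}\\
&\lesssim\sum_{l\ge0}(2^lr')^{4\beta-2}\Bigl\{1\wedge\Bigl(\frac r{2^lr'}\Bigr)^4\Bigr\}\lesssim r^{4\beta-2}.
\end{align*}

(4) We first change $x$ with $y'$ fixed. Use an eigenbasis of the operator $G'$ built from $y'$, and put $b=x'-x$ and $z=x'+x$. Then $x_j'x_k'-x_jx_k=(b_jz_k+z_jb_k)/2$. By (V1), both $(y',x)$ and $(y',x')$ are visible at level $r$, so (1) gives
\[
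\|\psi_r(y',x')-\psi_r(y',x)\|^2\le\sum_{j,k}\frac{b_j^2z_k^2}{g'_{jk}+r^2}
\le2\|b\|^2\la(G'+r^2)^{-1}z,z\ra\lesssim r^{4\beta-2}.
\]
Next we change $y$ with $x$ fixed. Define $\mathcal T,\mathcal T':\mathcal S\to\HH\oplus\mathcal S$ by $\mathcal TM=(My,rM)$ and $\mathcal T'M=(My',rM)$. Both are bounded below by $r$, and $\|\mathcal T-\mathcal T'\|\le\|y-y'\|$. The vectors $\Phi=\mathcal TM_r(y,x)$ and $\Phi'=\mathcal T'M_r(y',x)$ satisfy $\mathcal T^*\Phi=\mathcal T'^*\Phi'=x\otimes x$. The component of $\Phi'-\Phi$ in the range of $\mathcal T'$ has norm at most
\[
r^{-1}\|\mathcal T'^*(\Phi'-\Phi)\|=r^{-1}\|(\mathcal T-\mathcal T')^*\Phi\| .
\]
The norm of the orthogonal component is the distance from $\Phi$ to that range, which is at most $\|(\mathcal T-\mathcal T')M_r(y,x)\|$. Each of these two bounds is at most $\|y-y'\|\,\|\Phi\|/r$, and $\|\Phi\|\lesssim1$ by (2). The $\HH$-component of $\Phi'-\Phi$ is $\psi_r(y',x)-\psi_r(y,x)$, which proves (4).

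(5) By (V1), $(\bar y,\bar x)$ is visible at every positive level with one constant, hence at level $0$. For fixed $r$, parts (3) and (4) give $\limsup_l\|\psi_{r_l}(y_l,x_l)-\psi_0(\bar y,\bar x)\|\lesssim r^{2\beta-1}$. Now let $r\downarrow0$.
\end{proof}

\subsection{Proofs of Theorems \ref{th1} and \ref{th3}}

\begin{proof}[\bf Proof of Theorem \ref{th1}]
Let $\beta\in(0,\gamma)$ with $\beta\ne1/2$. We work on $\Omega_\epsilon$ with $\epsilon$ small.

(a) For any $s$ and $w$, the Schwarz inequality gives $\|Y^+[w]-SY[w]\|\le\|\zeta\|\,|w|\le\tau|w|$. Therefore
\begin{equation}\label{resid}
\|(S-s)Y[w]\|\le U(s,w)\le\|(S-s)Y[w]\|+2\tau|w| .
\end{equation}
Let $G=\int_0^TY\otimes Y\,\dd t$ and $w_i=\la(G+\tau^2)^{-1}e_1,Y_{i-1}\ra$, so that $Y[w]=G(G+\tau^2)^{-1}e_1$. By \eqref{key} and Lemma \ref{lem1} (1),
\[
\|Y[w]-e_1\|^2+\tau^2|w|^2=\tau^2\la(G+\tau^2)^{-1}e_1,e_1\ra\lesssim\tau^{2\beta}.
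\]
Since $(S-s_1)e_1=0$, the feasible point $(s_1,w/\|Y[w]\|)$ has $U\lesssim\tau^\beta$. Writing $\check U=U(\check s,\check w)$, we get
\[
n\check U-\check s\le Cn\tau^\beta-s_1 .
\]
On the other hand, [A1] gives $\|(S-s)v\|\ge R^{-1}(s-s_1)\|v\|$ for $s\ge s_1$. With \eqref{resid} this shows $\check s\le s_1+R\check U$. For $n\ge2R$, the last two bounds on $\check s$ imply $\check U\lesssim\tau^\beta$ and $|\check s-s_1|\lesssim n\tau^\beta$. By \eqref{resid} again, $\|(S-s_1)\check e\|\lesssim n\tau^\beta$. Expand $\check e$ in the basis $(e_k)$ and use $s_1-s_k\ge s_1-s_2\gtrsim1/n$ for $k\ge2$. We obtain
\begin{equation}\label{step1}
d(\check e,e_1)+|\check\lambda-\lambda_1|\lesssim n^2\tau^\beta .
\end{equation}
This proves (a), because $\beta$ can be taken arbitrarily close to $\gamma$.

(b) The value of $\hat s$ does not depend on the sign of $\check e$. Applying \eqref{step1} with a slightly larger exponent, we may therefore assume that $\|\check e-e_1\|\le\tau^\beta$. By \eqref{key}, (V1) and (V2), the pair $(y,x)=(\Gamma Y,\Gamma\check e)$ is visible at level $\tau$.

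By [A3], $B_0=\Gamma^{-1}S\Gamma^{-1}$ is symmetric, and $\|B_0\|_{\HS}^2\lesssim\sum_k\ee^{-2\Delta\lambda_k}\lesssim n$. Since $\Gamma^{-1}Y^+=\mathcal LB_0+\Gamma^{-1}\zeta$, the normal equation for $\hat B$ reads
\[
\hat B-B_0=(\mathcal L^*\mathcal L+\tau^2)^{-1}(\mathcal L^*\Gamma^{-1}\zeta-\tau^2B_0).
\]
Taking the inner product with $x\otimes x$ gives
\[
\hat s-\la S\check e,\check e\ra=\la\Gamma^{-1}\zeta,\psi_\tau(y,x)\ra-\tau^2\la B_0,M_\tau(y,x)\ra_{\HS}.
\]
By symmetry, $\la S\check e,\check e\ra-s_1=\la(S-s_1)(\check e-e_1),\check e-e_1\ra=O(\tau^{2\beta})$. Lemma \ref{lem1} (2) now yields
\begin{equation}\label{expansion}
\hat s-s_1=\la\Gamma^{-1}\zeta,\psi_\tau(\Gamma Y,\Gamma\check e)\ra+O(\sqrt n\,\tau^{2\beta}),
\end{equation}
and it bounds the first term by $C(\tau+\tau^{2\beta})$. Thus $|\hat\lambda-\lambda_1|\lesssim n^{3/2}\tau^{\min(1,2\beta)}$, and (b) follows.
\end{proof}

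We shall use Girsanov's theorem \cite[Chapter 10]{DZ} in the following form. Let $P_A$ be the law of the path under the operator $A$, and let $F$ be a bounded operator. Then, under $P_A$,
\begin{equation}\label{girsanov}
\log\frac{\dd P_{A+Q^{1/2}F}}{\dd P_A}
=-\frac1\epsilon\int_0^T\la FX_t,\dd W_t\ra-\frac1{2\epsilon^2}\int_0^T\|FX_t\|^2\,\dd t .
\end{equation}
The theorem applies because $X$ is Gaussian with bounded second moments, so that $\sup_t\EE\exp(c\|X_t\|^2)<\infty$ for some $c>0$. The process $W$ is a function of the path because $Q$ is injective.

\begin{proof}[\bf Proof of Theorem \ref{th3}]
Since $T>T_c$, we can fix $\beta\in(1/2,\gamma)$. We have $u_n\to u$ in $\HH$. By \eqref{key} and Lemma \ref{lem1} (5), $(u,e_1)$ is visible at level $0$. Hence
\[
\Psi_\Lambda=\psi_0(\Lambda u,\Lambda e_1)
\]
is defined for every bounded symmetric $\Lambda$. By (V2) and Lemma \ref{lem1} (5), it is continuous in $\Lambda$ for the operator norm. For $\Lambda=Q^{1/2}$, the measure $\mu$ in \eqref{spectral} is nonzero, and it has no mass at $0$ by \eqref{mass}. Monotone convergence gives
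\[
\|\Psi_{Q^{1/2}}\|^2=\int g^{-1}\mu(\dd g)=V_* ,
\]
so $0<V_*<\infty$.

(a) Write $A_\epsilon=A+K_\epsilon$. For small $\epsilon$, the models $(A_\epsilon,\xi,Q)$ satisfy [A1]--[A3] with constants $\omega$, $2R$ and $(a_k+1)$. This follows from the min-max principle, the continuity of a simple eigenvector, and
\begin{equation}\label{duhamel}
\ee^{-tA_\epsilon}=\ee^{-tA}-\int_0^t\ee^{-(t-s)A_\epsilon}K_\epsilon\ee^{-sA}\,\dd s .
\end{equation}
In this part, $S$, $s_1$, $u_n$ and $\zeta$ refer to $A_\epsilon$, and $e_{1,\epsilon}\to e_1$ is its principal eigenvector. By \eqref{duhamel} we still have $u_n\to u$. The step function $\phi_\epsilon=\psi_\tau(\Gamma u_n,\Gamma e_{1,\epsilon})$ is deterministic, and $\phi_\epsilon\to\Psi_\Gamma$ by Lemma \ref{lem1} (5). Lemma \ref{lem1} (4) and \eqref{noise} show that, on $\Omega_\epsilon$,
\[
\|\psi_\tau(\Gamma Y,\Gamma\check e)-\phi_\epsilon\|\lesssim\tau^{2\beta-1}+\|Y-u_n\|/\tau=O_p(n^{-2}).
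\]
Also $\|\zeta\|=O_p(\epsilon)$ and $\sqrt n\,\tau^{2\beta}=o(\epsilon\Delta)$. So \eqref{expansion} becomes
\[
\hat s-s_1=\la\zeta,\Gamma^{-1}\phi_\epsilon\ra+o_p(\epsilon\Delta).
\]
By [B2], replacing $Y_i$ by $X_{t_i}$ in $\zeta$ adds another $o_p(\epsilon\Delta)$. Since $X_{t_i}-SX_{t_{i-1}}=\epsilon\int_{t_{i-1}}^{t_i}\ee^{-(t_i-t)A_\epsilon}Q^{1/2}\dd W_t$, we obtain
\[
\frac{\hat s-s_1}{\epsilon\Delta}
=\sum_{i=1}^n\int_{t_{i-1}}^{t_i}\la Q^{1/2}\ee^{-(t_i-t)A_\epsilon}\Gamma^{-1}\phi_\epsilon(t),\dd W_t\ra+o_p(1).
\]
The sum is a centered Gaussian variable. The operators $\ee^{-sA_\epsilon}$, $0\le s\le\Delta$, are uniformly bounded and tend strongly to $I$, uniformly in $s$. Hence its variance tends to
\[
V(\Gamma)=\|Q^{1/2}\Gamma^{-1}\Psi_\Gamma\|^2 .
\]
Since $s_1\to1$, taking logarithms proves (a).

(b) Put $y=Q^{1/2}u$ and $x=Q^{1/2}e_1$. Fix $r>0$, and let $M=M_r(y,x)$ and $K=Q^{1/2}MQ^{1/2}$. By \eqref{girsanov}, for $\vartheta\in\mathbb R$,
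\[
\log\frac{\dd P_{A+\vartheta\epsilon K}}{\dd P_A}
=-\vartheta\int_0^T\la My(t),\dd W_t\ra-\frac{\vartheta^2}2\|My\|^2+o_p(1).
\]
This family is therefore locally asymptotically normal with information $\|\psi_r(y,x)\|^2>0$. Moreover, $\lambda_1(A+\vartheta\epsilon K)=\lambda_1+\vartheta\epsilon\la Mx,x\ra+O(\epsilon^2)$. By the H\'ajek convolution theorem \cite[Chapter 8]{vdV}, the limit law of a regular estimator has a centered normal convolution factor with variance $\la Mx,x\ra^2/\|\psi_r(y,x)\|^2$. By \eqref{spectral}, $\la Mx,x\ra\ge\|\psi_r(y,x)\|^2$. The variance is thus at least $\|\psi_r(y,x)\|^2$, which tends to $V_*$ as $r\downarrow0$.

(c) Let $\Gamma_\delta=(Q+\delta I)^{1/2}$. Then $\|Q^{1/2}\Gamma_\delta^{-1}\|\le1$, and $\Gamma_\delta\to Q^{1/2}$ in norm. Hence $V(\Gamma_\delta)\le\|\Psi_{\Gamma_\delta}\|^2\to V_*$. By (a), the estimator $\hat\lambda$ computed from $Y_i=X_{t_i}$ is regular, so (b) gives $V(\Gamma_\delta)\ge V_*$.
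\end{proof}

\subsection{Proofs of Theorem \ref{th2} and Corollary \ref{cor}}

\begin{proof}[\bf Proof of Theorem \ref{th2}]
It is enough to construct two perturbed models whose Kullback--Leibler divergence tends to zero and whose targets are more than $2\epsilon^\kappa$ apart. Pinsker's inequality then shows that the two probabilities in \eqref{lower} have sum at least $1-o(1)$.

In case (ii) with $\kappa>1$, take $A$ and $A+3\epsilon^\kappa e_1\otimes e_1$. By \eqref{girsanov} the divergence is $O(\epsilon^{2\kappa-2})$. In the remaining situations we can choose $\beta\in(\gamma,1)$ with $\beta\le\kappa$ in cases (i) and (iii), and with $2\beta\le\kappa$ in case (ii). Let $c>0$ and $J\asymp\log(1/\epsilon)$ be given by Proposition \ref{propB}. Put
\[
E=\mathrm{span}(e_1,\dots,e_{J+1}),\qquad\delta=\exp(-\log^2J).
\]
Then $\delta=\epsilon^{o(1)}$, and $\delta$ is smaller than every negative power of $J$ for small $\epsilon$.

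\textit{Step 1: separating and exciting the modes.}
Let $\xi_E$ be the projection of $\xi$ on $E$. Replace each of its coordinates of modulus less than $\delta$ by $\delta$, and rescale the result to have norm $\|\xi_E\|$. This gives $\xi'\in E$ with $|\xi_k'|\ge\delta/2$ for $k\le J+1$ and $\|\xi'-\xi_E\|\lesssim\delta\sqrt J$. Let $O$ be the plane rotation of $E$ with $O\xi'=\xi_E$, so that $\|O-I\|\lesssim\delta\sqrt J$. For $k\le J+1$, put
\[
e_k'=Oe_k,\qquad\lambda_k'=\lambda_k+(k-1)\delta .
\]
Define $A_0e_k'=\lambda_k'e_k'$ on $E$, and $A_0=A$ on $E^\perp$. Then $A_0$ is self-adjoint, $\la\xi,e_k'\ra=\xi_k'$, and $\|A_0-A\|\lesssim\delta J^{3/2}$.

\textit{Step 2: an almost unobserved direction.}
The numbers $q_k=\lambda_{k+1}'-\lambda_1$, $0\le k\le J$, are admissible in the sense of the Appendix and are $\delta$-separated. Condition \eqref{sep} holds because $J^\sigma\log^2J=o(J)$. Take the coefficients $b_k$ of Proposition \ref{propB}, and set
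\[
h=\sum_{k=0}^J\frac{b_k}{\xi_{k+1}'}e_{k+1}',\qquad h_k=\la h,e_k'\ra,\qquad v=\frac h{\|h\|}.
\]
We have $\la h,\ee^{-tA_0}\xi\ra=\ee^{-\lambda_1t}\sum_kb_k\ee^{-q_kt}$. Therefore, for small $\epsilon$,
\begin{equation}\label{hidden}
\|h\|\le\epsilon^{c/2},\qquad|h_1|\gtrsim\epsilon^{\beta-c},\qquad
\sup_{t\in[0,T]}|\la h,\ee^{-tA_0}\xi\ra|\lesssim\epsilon^{1+c}.
\end{equation}
Define
\[
A_1=A_0+v\otimes h,\qquad A_2=A_0+e_1'\otimes h .
\]
The operator $A_1$ is self-adjoint. Each $A_j-A$ maps into $E$, vanishes on $E^\perp$, and has norm smaller than every negative power of $J$. Since $\|A|_E\|\lesssim J$, this gives \eqref{smooth}. As in the proof of Theorem \ref{th3} (a), $A_0$ and $A_1$ satisfy [A1]--[A3] with the stated constants.

By [A4], every unit vector $f\in E$ has $\|Q^{-1/2}f\|^2\lesssim J^{2\ell+1}$. By \eqref{girsanov} and \eqref{hidden}, for $j=1,2$,
\[
\mathrm{KL}(P_{A_0}\|P_{A_j})\lesssim\frac{J^{2\ell+1}}{\epsilon^2}
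\int_0^T\bigl\{\la h,\ee^{-tA_0}\xi\ra^2+\epsilon^2\|h\|^2\bigr\}\,\dd t
\lesssim J^{2\ell+1}\epsilon^c\to0 .
\]

\textit{Step 3: cases (i) and (ii).}
We compare $A_0$ with $A_1$. Let $(\nu,f)$ be the principal eigenpair of $A_1$, with $\|f\|=1$ and $\la f,e_1'\ra\ge0$. Since $A_1\ge A_0$, all other eigenvalues of $A_1$ are at least $\lambda_2$. Since $\nu\le\lambda_1+\|h\|<\lambda_2$, we have $f\in E$. Expanding $e_1'$ in the eigenbasis of $A_1$ gives
\[
\|f-e_1'\|\lesssim\|(A_1-\lambda_1)e_1'\|=|h_1| .
\]
It follows that $\la h,f\ra=h_1+O(\|h\|\,|h_1|)$, and the eigenvalue equation becomes
\begin{equation}\label{eigen}
(\nu-A_0)f=\la h,f\ra v=(1+o(1))h_1v .
\end{equation}
The component of \eqref{eigen} along $e_1'$ shows that
\[
\nu-\lambda_1=(1+o(1))h_1^2/\|h\|\gtrsim\epsilon^{2\beta-2c}.
\]
This exceeds $2\epsilon^{2\beta}$ for small $\epsilon$, which settles (ii).

Let the superscript $\perp$ denote the component orthogonal to $e_1'$. By \eqref{hidden} at $t=0$, $|\la v,\xi\ra|\lesssim\epsilon^{1+c}/|h_1|\to0$. Since $|\la e_1',\xi\ra|\gtrsim1$, this forces $\|v^\perp\|\gtrsim1$. The remaining components of \eqref{eigen} and the bound $\|(\nu-A_0)|_E\|\lesssim J$ now give
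\[
d(f,e_1')\ge\|f^\perp\|\gtrsim|h_1|/J\gtrsim\epsilon^{\beta-c}/J .
\]
This exceeds $2\epsilon^\beta$ for small $\epsilon$, which settles (i).

\textit{Step 4: case (iii).}
We compare $A_0$ with $A_2$. On $E$, the operator $A_2$ has the eigenpairs
\[
(\lambda_1+h_1,\;e_1'),\qquad
\Bigl(\lambda_k',\;e_k'+\frac{h_k}{\lambda_k'-\lambda_1-h_1}e_1'\Bigr),\quad2\le k\le J+1 .
\]
These eigenvectors are the images of the $e_k'$ under a map $I+O(\|h\|)$. After normalizing them and using \eqref{duhamel}, we see that [A1] and [A2] hold with the stated constants. The principal eigenvalues of $A_0$ and $A_2$ differ by $|h_1|>2\epsilon^\beta$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor}]
(a) In the proofs of Theorems \ref{th1} and \ref{th3}, the growth of the eigenvalues is used only in Proposition \ref{propA} and in the bound $\sum_k\ee^{-2\Delta\lambda_k}\lesssim n$. The latter remains true. For the former, take any $\omega>0$ and merge $(\lambda_k)$ with the sequence $(\lambda_2+\omega k)_{k\ge1}$. The merged sequence is asymptotic to $\omega k$. The proof of Proposition \ref{propA} applies to it, with zero coefficients attached to the added exponents. This is uniform over $A+K_\epsilon$, whose eigenvalues move by $o(1)$. Since $\gamma\to1$ as $\omega\to\infty$, every $\beta<1$ is allowed.

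(b) Take any $\omega>0$ and put $k_j=j+\lfloor(\omega(j-1)/c_0)^{d/2}\rfloor$. Then $1=k_1<k_2<\cdots$, and
\[
\lambda_{k_j}=\omega j+O(j^{1/2}+j^\sigma),\qquad\|Q^{-1/2}e_{k_j}\|=O(j^{\ell d/2}).
\]
Repeat the proof of Theorem \ref{th2} with $E=\mathrm{span}(e_{k_1},\dots,e_{k_{J+1}})$. The only fact about the spectrum on $E^\perp$ needed for \eqref{smooth} and \eqref{lower} is that it lies in $[\lambda_2,\infty)$. Since $\gamma\to0$ as $\omega\to0$, every $\kappa>0$ is allowed.
\end{proof}

\setcounter{thm}{0}
\setcounter{equation}{0}
\renewcommand{\thethm}{A.\arabic{thm}}
\renewcommand{\theequation}{A.\arabic{equation}}

\section*{Appendix}

Here we determine how well the constant term of an exponential sum is controlled by its values on $[0,T]$. When the exponents are exactly $\omega k$, the sum is a polynomial in $z=\ee^{-\omega t}$, and the question is one about the slit disc. We first reduce general exponents to this case.

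\subsection*{A.1. Changing the exponents}

Put $d_k=a_{k+1}+a_1+1=o(k)$. Call $(p_k)_{0\le k\le J}$ \emph{admissible} if $p_0=0$ and, for $k\ge1$,
\[
p_k\ge\min(\omega,1/R),\qquad|p_k-\omega k|\le d_k .
\]
Both $p_k=\omega k$ and, under [A1], $p_k=\lambda_{k+1}-\lambda_1$ are admissible.

\begin{lem}\label{lemA}
Let $(p_k)_{k\le J}$ and $(q_k)_{k\le J}$ be admissible. Suppose that, for some $\delta=\delta_J\in(0,\omega]$,
\begin{equation}\label{sep}
q_{k+1}-q_k\ge\delta\quad(0\le k<J),\qquad d_J\log(\omega/\delta)=o(J)\quad(J\to\infty).
\end{equation}
Then for every $f(t)=\sum_{k=0}^Jc_k\ee^{-p_kt}$ there is $g(t)=\sum_{k=0}^Jb_k\ee^{-q_kt}$ such that
\[
|b_0|\ge\ee^{-o(J)}|c_0|,\qquad\sum_k|b_k|\le\ee^{o(J)}\sum_k|c_k|,\qquad
\|g\|_{L^s(0,T')}\le\ee^{o(J)}\|f\|_{L^s(0,T')}
\]
for all $T'>0$ and $s\in\{2,\infty\}$. The terms $o(J)$ depend only on $\omega$, $R$, $(a_k)$ and $(\delta_J)$.
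\end{lem}

\begin{proof}
Let $g$ be the result of applying to $f$, for $k=1,\dots,J$, the operators
\[
\phi\longmapsto\phi+(p_k-q_k)\int_0^{\,\cdot}\ee^{-q_k(\cdot-t)}\phi(t)\,\dd t .
\]
On $L^s(0,T')$, the $k$th operator has norm at most $1+|p_k/q_k-1|\le\exp|\log(p_k/q_k)|$. Admissibility gives $\sum_{k=1}^J|\log(p_k/q_k)|=o(J)$, and the third estimate follows.

The $k$th operator multiplies the Laplace transform by $(z+p_k)/(z+q_k)$. Since $p_0=q_0$, the transform of $g$ is
\[
\frac{\sum_lc_l\prod_{k\ne l}(z+p_k)}{\prod_k(z+q_k)},
\]
where all indices run over $0,\dots,J$. By partial fractions, $g$ has the stated form with
\[
b_j=\sum_lc_l\,\frac{\prod_{k\ne l}(p_k-q_j)}{\prod_{k\ne j}(q_k-q_j)} .
\]
In particular $b_0=c_0\prod_{k\ge1}p_k/q_k$, which gives the first estimate.

For the second, put $m=\lceil2d_J/\omega\rceil$. Then $|p_k-q_j|\le\omega(|k-j|+m)$. This bound is smallest at $k=j$, so
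\[
\prod_{k\ne l}|p_k-q_j|\le\prod_{k\ne j}\omega(|k-j|+m).
\]
In the denominator, use $|q_k-q_j|\ge\delta|k-j|$ when $|k-j|\le m$, and $|q_k-q_j|\ge\omega(|k-j|-m)$ otherwise. Suppose that $N\le J$ indices lie on a given side of $j$. Their contribution to the quotient is at most
\[
\Bigl(\frac\omega\delta\Bigr)^m\frac{(N+m)!}{(m!)^2(N-m)!}\quad\text{if }N\ge m,
\qquad
\Bigl(\frac\omega\delta\Bigr)^N\binom{N+m}m\quad\text{if }N<m .
\]
Both are at most $(\omega/\delta)^m\{\ee(J+m)/m\}^{2m}$. This is $\ee^{o(J)}$ by \eqref{sep} and $m=o(J)$. Multiplying the contributions of the two sides and summing over $j$ and $l$ completes the proof.
\end{proof}

\subsection*{A.2. The stability inequality}

For $T'>0$, let $I=[\ee^{-\omega T'},1]$ and $\varrho=\tanh(\omega T'/2)$. The map
\[
z\longmapsto\Bigl\{\Bigl(\frac{1-z}{1+z}\Bigr)^2-\varrho^2\Bigr\}^{1/2}
\]
sends the unit disc slit along $I$ conformally onto the right half-plane. It takes $0$ to $\sqrt{1-\varrho^2}$ and the two sides of the slit to $[-\mathrm i\varrho,\mathrm i\varrho]$. The harmonic measure of the slit at $0$ is therefore
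\[
\frac2\pi\arcsin\varrho=\gamma(T').
\]
By the two-constants theorem \cite{GM}, every polynomial $P$ satisfies
\begin{equation}\label{twoconst}
|P(0)|\le\Bigl(\sup_I|P|\Bigr)^{\gamma(T')}\Bigl(\sup_{|z|\le1}|P|\Bigr)^{1-\gamma(T')}.
\end{equation}

\begin{prop}\label{propA}
Assume [A1] and [A2], and let $0<\beta<\gamma$. There are $c,C,n_0>0$, depending only on $\beta$, $T$, $\omega$, $R$ and $(a_k)$, such that for $n\ge n_0$, $r\ge\ee^{-cn}$ and $\|h\|\le1$,
\[
\Delta\sum_{i=0}^{n-1}\la h,u(t_i)\ra^2\le r^2\quad\Longrightarrow\quad|\la h,e_1\ra|\le Cr^\beta .
\]
\end{prop}

\begin{proof}
Since $|\la h,e_1\ra|\le1$, we may assume that $r$ is small. Fix $\eta\in(0,T/2)$ with $\gamma(T-2\eta)>\beta$. Write
\[
f(t)=\ee^{\lambda_1t}\la h,u(t)\ra=\sum_{k\ge0}c_k\ee^{-p_kt},\qquad
p_k=\lambda_{k+1}-\lambda_1,\quad c_k=\xi_{k+1}\la h,e_{k+1}\ra .
\]
The Riesz bounds and the Schwarz inequality give $\sum_k|c_k|\lesssim1$. The hypothesis gives $\Delta\sum_{i<n}f(t_i)^2\lesssim r^2$.

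We first pass from the grid to an interval. Put $m=\lceil\log(1/r)\rceil\le cn+1$, and choose $c$ and $n_0$ so that $m\Delta\le\eta/6$. For $t\in[\eta,T-\eta]\cap[t_i,t_{i+1})$, interpolate $f$ at the $2m$ nodes $t_{i+j}$, $-m<j\le m$. They are within $m\Delta$ of $t$ and lie in $[\eta/2,T)$. Each Lagrange weight has modulus at most
\[
\frac{(m!)^2}{(m+j-1)!\,(m-j)!}\le m .
\]
Since $p^{2m}\ee^{-ps}\le(2m)!\,s^{-2m}$ for $p\ge0$ and $s>0$, the interpolation error is $\lesssim(2m\Delta/\eta)^{2m}\le r$. Hence $|f(t)|\le m\sum_j|f(t_{i+j})|+Cr$, and
\[
\|f\|_{L^2(\eta,T-\eta)}\lesssim m^2r .
\]

Since $p_k\gtrsim k$, there is $J\asymp m$ such that $\ee^{-p_k\eta}\le r$ for all $k>J$. The finite sum $\sum_{k\le J}c_k\ee^{-p_k\eta}\ee^{-p_kt}$ then has norm $\lesssim m^2r$ in $L^2(0,T')$, where $T'=T-2\eta$. Apply Lemma \ref{lemA} to it with $q_k=\omega k$ and $\delta=\omega$. We obtain a polynomial $P(z)=\sum_{k\le J}b_kz^k$ such that, as $r\to0$,
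\[
|P(0)|\ge r^{o(1)}|c_0|,\qquad\sup_{|z|\le1}|P|\le r^{-o(1)},\qquad\|P\|_{L^2(I)}\le r^{1-o(1)}.
\]
Expansion in Legendre polynomials gives $\sup_I|P|\le(J+1)|I|^{-1/2}\|P\|_{L^2(I)}$. By \eqref{twoconst}, $|c_0|\le r^{\gamma(T')-o(1)}\le r^\beta$ for small $r$. Finally, $|\la h,e_1\ra|\le R|c_0|$.
\end{proof}

\subsection*{A.3. Sharpness of the exponent}

\begin{prop}\label{propB}
Let $\beta>\gamma$. There are $c>0$ and integers $J=J_\epsilon\asymp\log(1/\epsilon)$ with the following property. If $(q_k)_{k\le J}$ is admissible and satisfies \eqref{sep}, then for small $\epsilon$ there are real numbers $b_0,\dots,b_J$ such that
\[
\sum_k|b_k|\le\epsilon^c,\qquad|b_0|\ge\epsilon^{\beta-c},\qquad
\sup_{t\in[0,T]}\Bigl|\sum_kb_k\ee^{-q_kt}\Bigr|\le\epsilon^{1+c}.
\]
\end{prop}

\begin{proof}
Fix $\eta>0$ with $\gamma_1=\gamma(T+\eta)<\beta$. Put $\varrho=\tanh(\omega(T+\eta)/2)$ and $L=\log(1/\epsilon)$. For $|z|<1$, define
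\[
F(z)=\epsilon\cos\Bigl(\frac{2L}\pi\varphi\Bigr),\qquad\text{where }\cosh\varphi=\varrho\,\frac{1+z}{1-z},\quad|\mathrm{Im}\,\varphi|<\frac\pi2 .
\]
The function $\cosh$ maps this strip onto the right half-plane and identifies only $\varphi$ and $-\varphi$. As the cosine is even, $F$ is well defined and holomorphic. It is real on $(-1,1)$, and $|F|\le\epsilon\cosh L\le1$. Its Taylor coefficients $F_k$ are thus real, with $|F_k|\le1$. For $z\in[\ee^{-\omega(T+\eta)},1)$ the number $\varphi$ is real, so $|F(z)|\le\epsilon$. At $z=0$ we have $\varphi=\mathrm i\arccos\varrho$, so
\[
F_0=\epsilon\cosh\Bigl(\frac{2L}\pi\arccos\varrho\Bigr)\ge\frac12\epsilon^{\gamma_1}.
\]

Let $J=\lceil L/(\omega\eta)\rceil$ and $f(t)=\sum_{k\le J}F_k\ee^{-\omega k\eta}\ee^{-\omega kt}$. The moduli of the coefficients of $f$ have a bounded sum. Also $|f(t)-F(\ee^{-\omega(t+\eta)})|\lesssim\epsilon$ for $t\ge0$, so $|f|\lesssim\epsilon$ on $[0,T]$. Lemma \ref{lemA} with $p_k=\omega k$ gives a sum with exponents $q_k$ which is at most $\epsilon^{1-o(1)}$ in modulus on $[0,T]$. Its constant term has modulus at least $\epsilon^{\gamma_1+o(1)}$, and the moduli of its coefficients sum to at most $\epsilon^{-o(1)}$. Put $c=(\beta-\gamma_1)/4$ and multiply this sum by $\epsilon^{2c}$.
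\end{proof}

\end{document}
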